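# The Informational Cost of Strategy-proofness in School Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng and Liu (2024) measure a matching mechanism by its *informational size*, the number of list entries needed to secure one student's assignment. They find that immediate acceptance (IA) needs fewer entries than three familiar strategy-proof mechanisms. This paper asks whether strategy-proofness itself is the cause, and answers by minimizing over all deterministic, Pareto efficient mechanisms. There are two main findings. First, suppose that seats and students are equal in number, or that every school has one seat. Then serial dictatorship has the smallest informational size among *all* strategy-proof and efficient mechanisms, bossy or not, at every assigned rank from the second on. With $n$ students and unit capacities this minimum is $n(n-1)/2$. For first choices and unit capacities, the minimum is the same under non-bossiness and at least $(n^2-1)/8$ without it. Second, if strategy-proofness is dropped, the minimum for first choices and unit capacities falls to exactly $\lfloor n/2\rfloor$. IA with fixed priorities needs $n-1$ entries, and the minimum is attained by IA with a new admission rule.

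# 1 Introduction

A student who receives a seat may ask the school district to show that the assignment is correct. The district can do so by disclosing the tops of other students' lists, until the assignment follows whatever the undisclosed parts contain. Feng and Liu (2024) call the worst-case amount of disclosure the *informational size* of the mechanism. They compare the immediate acceptance mechanism (IA) with serial dictatorship (SD), top trading cycles (TTC) and deferred acceptance (DA), and the manipulable IA comes out best.

A comparison of four algorithms cannot say why. IA may win because it is manipulable, or because the three strategy-proof mechanisms were never designed to economize on disclosure. We therefore ask: *how much must any efficient mechanism disclose, with and without strategy-proofness?*

Our first answer is that strategy-proofness is the cause. Suppose that seats and students are equal in number, or that each school has one seat. Then no strategy-proof and efficient mechanism improves on SD at any rank from the second on, even by one entry (Theorem 1). With $n$ students and unit capacities, securing a second choice takes $n(n-1)/2$ entries in the worst case, against fewer than $2n$ under IA. The theorem does not assume non-bossiness, so it covers mechanisms outside the known characterizations.

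For first choices and unit capacities, the cost is still quadratic (Theorem 2). We determine it exactly under non-bossiness, and only within a factor of four in general.

Our second answer is that IA is not the best manipulable mechanism. With unit capacities, IA may have to disclose the first choices of all $n-1$ other students to a student who receives her own first choice. This looks unavoidable, since someone has to come last. However, an admission rule need not follow a priority order. We construct an efficient variant of IA that needs $\lfloor n/2\rfloor$ entries for a first choice, and show that no efficient mechanism needs fewer (Theorem 3).

Last, we give two extensions for unit capacities. If an efficient mechanism must protect each student's top $e\le n$ choices from manipulation, the least cost of securing a first choice is of order $ne$ (Proposition 1). With at least $n+s-1$ schools and $s=o(n)$, our variant of IA asymptotically minimizes the sum of the informational sizes over the first $s$ ranks among efficient mechanisms (Proposition 2).

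## 1.1 Illustrative Example

Take four students and four schools with one seat each. Under SD, the last student may need $1+2+3=6$ entries from the others' lists.

Now take any strategy-proof and efficient mechanism, and let everyone report $o_1,o_2,o_3,o_4$. Someone, say Eve, receives $o_4$. Efficiency alone makes this costly to secure. Another student may rank $o_4$ right after the disclosed part of her list, and Eve would trade with anyone. So $o_1,o_2,o_3$ must appear in the disclosed parts of three different lists, which takes six entries.

Strategy-proofness passes this cost on to better ranks. If Eve reports $o_3,o_4,\ldots$, she still receives $o_4$, now her second choice. Suppose the others keep ranking $o_1,o_2,o_3$ in that order. Efficiency and strategy-proofness then imply that if Eve can obtain $o_1$ or $o_2$, she can also obtain $o_3$. Ruling out $o_3$ therefore rules out all three schools, and again takes six entries.

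Next, run IA with the priority order $1,2,3,4$ at every school. Student 4 needs three entries to secure her first choice. Make one exception in the first round: if the applicants to a school are exactly students 1 and 4, it admits student 4. Now student 4 only needs to see that 2 and 3 applied elsewhere. Student 3 looks at 1 and 2, and student 2 looks at 1. Student 1 needs to see that 4 applied elsewhere, or that one of 2 and 3 applied to her school. Nobody needs more than two entries.

## 1.2 Related Literature

The closest work is Feng and Liu (2024), who adapt the idea of informational size from Mount and Reiter (1974). The measure, the rank-by-rank comparison, and the unit-capacity disclosures for SD and IA are theirs. They note that constant mechanisms are best among strategy-proof mechanisms, and they discuss efficient mechanisms separately. They do not minimize under both requirements, and we know of no later paper that does.

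The informational cost of incentives has been studied in other environments, in terms of message spaces (Reichelstein, 1984) and communicated bits (Fadel and Segal, 2009; Babaioff et al., 2008). In matching, Gonczarowski and Thomas (2024) bound the bits needed to represent and verify DA and TTC. Grigoryan and Möller (2023) count the students needed to detect a deviation by the designer. Pápai (2026) measures how much of her *own* list a student must submit to obtain a school.

Hosseini et al. (2021) and Peters (2022) ask how much of the preferences must be elicited to find a whole matching that is necessarily efficient. The last step in our proof of Lemma 1 uses an idea found in Theorem 2 of Hosseini et al.: complete the partial lists so that two students wish to trade.

Strategy-proof, efficient and non-bossy mechanisms with unit capacities are characterized by Pycia and Ünver (2017) and Bade (2020). We do not use these results. We use the standard description of strategy-proofness by menus (Hammond, 1979; Barberà, 1983). We also use a standard principle of certificate complexity, that certificates for incompatible outcomes must conflict (see Buhrman and de Wolf, 2002).

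# 2 Model

## 2.1 Preliminary Definitions

Let $N=\{1,\ldots,n\}$, $n\ge3$, be the set of students, and let $O$ be a set of $m\ge2$ schools. School $o$ has capacity $q_o\ge1$, and $\sum_o q_o\ge n$. The market is *balanced* if $\sum_o q_o=n$. It has *unit capacities* if every $q_o=1$, in which case $m\ge n$.

Student $i$ reports a strict ranking $R_i$ of all schools. A *matching* gives every student a school and respects the capacities. A *mechanism* $f$ maps each profile $R$ to a matching, and $f_i(R)$ is the school of student $i$. We call $f$

- *efficient* if it always selects a Pareto efficient matching;
- *strategy-proof* if no student can obtain a better school by misreporting;
- *$e$-strategy-proof* if no student can obtain, by misreporting, a better school that is among her true top $e$;
- *non-bossy* if a change in one student's report that preserves her school preserves the whole matching.

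With unit capacities, we call $f$ *minimally efficient* if the following holds. Whenever every student ranks a school $o$ first or last, and someone ranks it first, $o$ goes to a student who ranks it first. Efficient mechanisms have this property, and so does DA with any priorities (Appendix B.3).

The mechanisms used for upper bounds are defined in Appendix A.

## 2.2 Measurements

Fix a profile $R$ and a student $i$. A *disclosure* is a vector $\ell=(\ell_j)_{j\ne i}$ of integers between $0$ and $m$. Its *size* is $\sum_{j\neq i}\ell_j$. A *completion* is a profile $R'_{-i}$ in which each $R'_j$ agrees with $R_j$ in its first $\ell_j$ entries. The disclosure *secures* $i$'s assignment if

$$f_i(R_i,R'_{-i})=f_i(R)\quad\text{for every completion }R'_{-i}.$$

Let $I(f;i,R)$ be the smallest size of a securing disclosure. The *informational size of $f$ at rank $r$* is

$$IS_r(f)=\max\{I(f;i,R)\mid f_i(R)\text{ is the $r$-th school in }R_i\},$$

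where the maximum of the empty set is zero.[1]

Priorities, if $f$ uses any, are treated as fixed and public. Section 4.3 shows that charging for them does not change the minima we obtain.

---

[1] We follow the appendices of Feng and Liu (2024). Their Appendix C takes the smallest sufficient information at each profile. Their Appendix B leaves the student's own list uncounted and compares mechanisms rank by rank.

# 3 Main Results

We begin with a lower bound that holds for arbitrary capacities.

**Lemma 1.** *Let $f$ be strategy-proof and efficient. Enumerate the schools as $o_1,\ldots,o_m$ in any way, and let $k$ be the least index with $q_{o_1}+\cdots+q_{o_k}\ge n$. Then*

$$IS_r(f)\ge\sum_{t=1}^{k-1}t\,q_{o_t}\qquad\text{for all }2\le r\le k.$$

*Proof.* See Appendix B.1. □

The proof shows that this many entries can be needed just to convince a student that she does *not* receive her first choice. IA justifies a rejection from a first choice $o$ with $q_o$ entries, namely the first choices of the students whom $o$ admitted.

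In two standard classes of markets, the lemma gives the exact minimum. Sort the capacities as $q_{(1)}\le\cdots\le q_{(m)}$, let $\kappa=\min\{n,m\}$, and put

$$L=\sum_{t=1}^{\kappa}(t-1)\,q_{(t)}.$$

No efficient matching assigns a rank greater than $\kappa$.

**Theorem 1.** *Suppose the market is balanced or has unit capacities. For every strategy-proof and efficient $f$ and every $2\le r\le\kappa$,*

$$IS_r(f)\ \ge\ L\ =\ IS_r(SD).$$

*Proof.* See Appendix B.2. □

With unit capacities, $L=n(n-1)/2$. In a balanced market with equal capacities, $L=n(m-1)/2$, which is about half of all submitted entries. By contrast, $IS_r(IA)\le r(n-1)$, because the first $r$ entries of each list determine the first $r$ rounds. Under IA a good assignment is always cheap to secure. Under an efficient strategy-proof mechanism, the worst case for a second choice is already as costly as the worst case of SD for a last choice.

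First choices need a different argument, because there is no rejection to justify.

**Theorem 2.** *Suppose the market has unit capacities and $f$ is strategy-proof.*

*(i) If $f$ is minimally efficient, then $IS_1(f)\ge(n^2-1)/8$.*

*(ii) If $f$ is efficient and non-bossy, then $IS_1(f)\ge n(n-1)/2=IS_1(SD)$.*

*Proof.* See Appendix B.3. □

Part (i) applies to SD, TTC and DA alike. It gives a common reason for their quadratic informational sizes, and shows that no choice of priorities avoids them.

We now drop strategy-proofness. Place $\nu$ students in a line, and suppose that some of them apply for one seat. Call an applicant *isolated* if the $\lfloor\nu/2\rfloor$ places immediately before her exist and contain no applicant. At most one applicant is isolated. The *gap rule* admits the isolated applicant if there is one, and otherwise the first applicant in the line. The *gap immediate acceptance mechanism* (GIA) is IA with this rule in place of priorities.

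**Theorem 3.** *Suppose the market has unit capacities.*

*(i) GIA is efficient, and for $1\le r\le n$,*

$$IS_r(GIA)\le\sum_{t=1}^{r-1}(n-t)+\Big\lfloor\frac{n-r+1}{2}\Big\rfloor\le\Big(r-\frac12\Big)n.$$

*(ii) Every efficient $f$ has $IS_1(f)\ge\lfloor n/2\rfloor=IS_1(GIA)$.*

*Proof.* See Appendix B.4. □

Of any two potential rivals, at least one must check on the other. A priority order places the full burden of $n-1$ checks on its last student. Arranging the students on a circle, as in the familiar regular tournament, shares the burden evenly. A tournament may name no winner when three or more students apply. The gap rule names one in every case, without increasing the worst-case disclosure.

For unit capacities, the minimal informational sizes are as follows.

| Class of mechanisms | First choice | Rank $r$, $2\le r\le n$ |
|---|---|---|
| Efficient | $\lfloor n/2\rfloor$ | at most $(r-\frac12)n$ |
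| Efficient and strategy-proof | between $(n^2-1)/8$ and $n(n-1)/2$ | $n(n-1)/2$ |
| Efficient, strategy-proof and non-bossy | $n(n-1)/2$ | $n(n-1)/2$ |

# 4 Discussion

## 4.1 Relations with Manipulation Vulnerability

Feng and Liu (2024, Section 4.1) observe that their ranking runs opposite to the manipulability rankings of Pathak and Sönmez (2013) and Chen and Kesten (2017). The next result turns this observation into a trade-off that binds every efficient mechanism.

**Proposition 1.** *Suppose the market has unit capacities and $1\le e\le n$. The minimum of $IS_1(f)$ over efficient, $e$-strategy-proof mechanisms lies between*

$$\sum_{t=1}^{\lfloor n/2\rfloor}\min\{t,e\}\qquad\text{and}\qquad\sum_{t=1}^{n-1}\min\{t,e\}.$$

*These bounds are within a factor of four of each other, and both are of order $ne$.*

*Proof.* See Appendix B.5. □

Thus an efficient mechanism that secures first choices with $O(n)$ entries can protect only a bounded number of top choices from manipulation.

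## 4.2 Most-informative Mechanisms

A mechanism *favors higher ranks* if a school that a student prefers to her own never goes to someone who ranks it lower than she does (Kojima and Ünver, 2014). Proposition 2 of Feng and Liu (2024) states that a version of IA in which student $n$ always has the lowest priority is the most informative such mechanism.

That student needs $n-1$ entries to secure a first choice, since any undisclosed student could apply to the same school. GIA also favors higher ranks, and it needs only $\lfloor n/2\rfloor<n-1$. So their proposition does not hold for the measure of Section 2.2 at rank one.

When there are enough schools, GIA is also nearly optimal over the first several ranks taken together.

**Proposition 2.** *Suppose the market has unit capacities, $1\le s\le n$, and $m\ge n+s-1$. Every efficient $f$ satisfies*

$$\sum_{r=1}^{s}IS_r(f)\ \ge\ \Big(1-\sqrt{8s/n}\Big)\frac{s^2(n-1)}{2},$$

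*while $\sum_{r=1}^{s}IS_r(GIA)\le s^2n/2$.*

*Proof.* See Appendix B.6. □

For $s=o(n)$, the ratio of the two bounds tends to one.

## 4.3 Robustness of the Measurement

Feng and Liu also charge for entries of the schools' priority lists. This leaves our minima unchanged. For the lower bounds, fix any priority profile and make it public, which can only reduce the disclosure required. For the upper bounds, the mechanisms in Appendix A order students by their indices and do not consult priorities.

It does matter that we condition on the rank. At rank $\kappa$, the lower bound in Theorem 1 follows from efficiency alone (Step 3 of Appendix B.1). With unit capacities, Theorem 3 gives $IS_r(GIA)\le n(n-1)/2$ for all $r$. A single maximum over all ranks would therefore assign the same value to GIA and SD, and hide the cost of strategy-proofness.

# 5 Conclusion

Among efficient mechanisms, the advantage of IA at good ranks reflects a cost of strategy-proofness. In balanced or unit-capacity markets, SD pays the least possible cost at every rank from the second on. With unit capacities, dropping strategy-proofness reduces the cost of securing a first choice from order $n^2$ to exactly $\lfloor n/2\rfloor$.

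Two questions remain open. We do not know whether Theorem 2(ii) holds without non-bossiness, and our bounds there differ by a factor of up to four. We also do not know the minimum for first choices when schools have many seats.

# Appendices

## Appendix A Matching Mechanisms

### A.1 Serial Dictatorship Algorithm

**Input.** A profile $R$.

**Step $t=1,\ldots,n$.** Student $t$ takes her best school with a free seat.

**Output.** The resulting matching.

SD is strategy-proof, efficient and non-bossy. Any other order of choosers also yields an efficient matching.

### A.2 Gap Immediate Acceptance Algorithm

For $\nu\ge1$, let $h=\lfloor\nu/2\rfloor$, and let $S\subseteq\{1,\ldots,\nu\}$ be nonempty. A member $w\in S$ is *isolated* if $w>h$ and $S\cap\{w-h,\ldots,w-1\}=\emptyset$. Two isolated members $w<w'$ would give $w'\ge w+h+1\ge2h+2>\nu$, so there is at most one. Let $g_\nu(S)$ be the isolated member if there is one, and $\min S$ otherwise.

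**Input.** A profile $R$ in a market with unit capacities.

**Step $t\ge1$.** Give the $\nu$ unassigned students the positions $1,\ldots,\nu$ in index order. Each applies to her $t$-th choice. A vacant school whose applicants occupy a nonempty set $S$ of positions permanently admits the student in position $g_\nu(S)$. All other applications are rejected.

**Output.** The matching obtained once everyone is assigned.

IA proceeds in the same steps, but each school fills its free seats by priority.

### A.3 Two-stage Serial Dictatorship Algorithm

**Input.** A profile $R$ in a market with unit capacities, and an integer $1\le e\le n$.

**Stage 1.** In index order, each student takes her best vacant school if it is among her top $e$, and otherwise passes.

**Stage 2.** In index order, each student who passed takes her best vacant school.

**Output.** The resulting matching, denoted $SD^{(e)}(R)$.

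Stage 1 is the first round of the parallel mechanism of Chen and Kesten (2017) with a common priority.

## Appendix B Omitted Proofs

The *menu* of student $i$ is the set $M_i(R_{-i})$ of schools that she can obtain by some report against $R_{-i}$. We use two elementary facts throughout.

First, under a strategy-proof mechanism, each student receives the best school in her menu according to her report.

Second, in an efficient matching, every school that a student prefers to her own is full. Also, no two students *wish to trade*, that is, each prefer the other's school.

We write $P$ for the ranking $o_1,\ldots,o_m$.

### B.1 Proof of Lemma 1

Let $A=\{o_1,\ldots,o_{k-1}\}$ and $B=O\setminus A$.

**Step 1: the profile.** Let everyone report $P$. Since $A$ has fewer than $n$ seats, someone receives a school in $B$. By efficiency, some student $i$ then receives $o_k$. Her menu contains $o_k$ and no school in $A$.

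Let $R_i$ begin with $o_{k-r+1},\ldots,o_{k-1},o_k$, and let $R_j=P$ for $j\ne i$. At $R$, student $i$ receives $o_k$, her $r$-th choice. Let $\ell$ secure this assignment.

Define a completion as follows. If $\ell_j\ge k-1$, let $R'_j=P$. Otherwise let

$$R'_j:\quad o_1,\ldots,o_{\ell_j},\ \ o_k,\ldots,o_m,\ \ o_{\ell_j+1},\ldots,o_{k-1}.$$

Every $R'_j$ orders $A$ as $P$ does. Write $M'=M_i(R'_{-i})$. Since $r\ge2$ and $i$ receives $o_k$ at $(R_i,R'_{-i})$, we have $o_{k-1}\notin M'$. This is the only property of $\ell$ used below.

**Step 2: $M'$ contains no school in $A$.** Suppose $o_t\in M'$ for some $t<k-1$. Let $i$ report $o_{k-1},o_t,\ldots$ against $R'_{-i}$. She receives $o_t$, so $o_{k-1}$ is full. Any student assigned to $o_{k-1}$ prefers $o_t$. That student and $i$ wish to trade, contradicting efficiency.

**Step 3: counting.** Let $i$ report $P$ against $R'_{-i}$. By Step 2 she receives some $z\in B$, so every school in $A$ is full. Let $j$ be assigned to $o_t\in A$. If $\ell_j<t$, then $R'_j$ ranks $z$ above $o_t$, and $i$ and $j$ wish to trade. Hence $\ell_j\ge t$. Summing over the students assigned to $A$ gives

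$$\sum_{j\ne i}\ell_j\ge\sum_{t=1}^{k-1}t\,q_{o_t}.\qquad\square$$

For $r=k$ we may take $R_i=P$. Then $i$ receives $o_k$ in Step 3 directly because $\ell$ secures it, and strategy-proofness is not needed.

### B.2 Proof of Theorem 1

**Lower bound.** In a balanced market, $\kappa=m$. Enumerate the schools so that their capacities are $q_{(2)},\ldots,q_{(m)},q_{(1)}$. Then $k=m$, and Lemma 1 gives the bound $\sum_{t=1}^{m-1}t\,q_{(t+1)}=L$. With unit capacities, $k=\kappa=n$ and Lemma 1 gives $n(n-1)/2=L$.

This bound applies to SD as well. It remains to show that $I(SD;i,R)\le L$ for all $i$ and $R$.

**The disclosure.** Let $i$ receive $o$, and let $J=\{j<i\mid SD_j(R)\ne o\}$. Disclose the list of each $j\in J$ down to her school, and nothing else. School $o$ has a free seat at $i$'s turn. Hence at most $q_o-1$ predecessors of $i$ are outside $J$, and every $j\in J$ prefers her own school to $o$.

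**It secures the assignment.** Fix a completion and compare two runs of SD up to $i$'s turn. In the *short run*, only the students in $J$ choose. In the *long run*, all predecessors of $i$ choose.

In the short run, each $j\in J$ makes her original choice. Indeed, by induction, the free seats at schools other than $o$ are the same as at her turn under $R$, and $o$ is not in her disclosed list.

Let $c$ and $c'$ be the vectors of free seats in the short and long runs. We claim that $c'\le c$ throughout. A choice by a student outside $J$ only lowers $c'$. Suppose $j\in J$ takes $x$ in the short run. The schools she prefers to $x$ are full in the short run, hence also in the long run. So either she takes $x$ in the long run too, or $c'_x=0$ already. In both cases the inequality is preserved.

At $i$'s turn, $c_o=q_o$ and $\sum_x(c_x-c'_x)\le q_o-1$, so $c'_o\ge1$. Every school $x$ that $i$ prefers to $o$ has $c_x=0$, and so $c'_x=0$. Thus $i$ takes $o$ in the long run.

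**Its size.** With unit capacities, student $j$ receives one of her first $j$ choices. The size is therefore at most $n(n-1)/2=L$.

In a balanced market, enumerate the schools other than $o$ as $x_1,\ldots,x_{m-1}$. Begin with those that fill before $i$'s turn under $R$, in the order in which they fill. If $j\in J$ takes $x_t$, every school she prefers is already full and so precedes $x_t$. Hence she discloses at most $t$ entries. By the rearrangement inequality, the size is at most

$$0\cdot q_o+\sum_{t=1}^{m-1}t\,q_{x_t}\le L.\qquad\square$$

### B.3 Proof of Theorem 2

We first check the claims made about minimal efficiency in Section 2.1. Suppose everyone ranks $o$ first or last, and $i$ ranks it first. If an efficient matching does not give $o$ to $i$, then someone else holds $o$. That student cannot rank $o$ last, or she and $i$ would wish to trade.

Under DA, $o$ holds a student from the first step on. A student who ranks $o$ last reaches it only after rejections from all other schools. Then all $m\ge n$ schools would hold students other than her, which is impossible.

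The next lemma is also used for Theorem 3 and Proposition 1.

**Lemma 2.** *Suppose the market has unit capacities and $f$ is minimally efficient. Then $IS_1(f)\ge\lfloor n/2\rfloor$. If $f$ is also $e$-strategy-proof, then*

$$IS_1(f)\ge\sum_{t=1}^{\lfloor n/2\rfloor}\min\{t,e\}.$$

*Proof.* Let $o=o_m$, and let $P^+$ be $P$ with $o$ moved to the top. For nonempty $S\subseteq N$, let $R^S$ be the profile in which the students in $S$ report $P^+$ and the others report $P$. At $R^S$, a member of $S$ receives $o$.

Say that $j$ *beats* $i$ if $j$ receives $o$ at $R^{\{i,j\}}$. In each pair exactly one student beats the other. So some student $i$ is beaten by at least $\lceil(n-1)/2\rceil=\lfloor n/2\rfloor$ students. She receives her first choice $o$ at $R^{\{i\}}$. Let $\ell$ secure this assignment.

Let $j$ beat $i$. Then $\ell_j\ge1$, since otherwise $R^{\{i,j\}}_{-i}$ would be a completion. This proves the first claim.

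Now let $f$ be $e$-strategy-proof, and write $f_j(R^{\{i\}})=o_{t_j}$. Suppose $\ell_j<\min\{t_j,e\}$. Let $R'_j$ be $P$ with $o$ moved to position $\ell_j+1$. Changing only $j$'s list to $R'_j$ gives a completion.

At that profile, $j$ can obtain $o$ by reporting $P^+$, and $o$ is among her top $e$. So she receives either $o$ or some $o_u$ with $u\le\ell_j$. In the second case, reporting $R'_j$ at $R^{\{i\}}$ would give her a top-$e$ school better than $o_{t_j}$, which is impossible. Thus $j$ receives $o$, contradicting that $\ell$ secures $o$ for $i$.

Hence $\ell_j\ge\min\{t_j,e\}$ for every $j$ who beats $i$. The numbers $t_j$ are distinct positive integers, and the second claim follows. □

**Part (i).** Apply Lemma 2 with $e=n$. With $h=\lfloor n/2\rfloor$, it gives $IS_1(f)\ge h(h+1)/2\ge(n^2-1)/8$.

**Part (ii).** Let $A=\{o_1,\ldots,o_{n-2}\}$, $a=o_{n-1}$ and $b=o_n$. In every list used below, the first $n$ schools form the set $A\cup\{a,b\}$. Efficient matchings therefore use exactly these schools.

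Relabel the students so that student $k$ receives $o_k$ when everyone reports $P$. Let $R^0$ be the profile in which student $n$ instead reports $a,b,o_1,\ldots,o_{n-2},\ldots$. Her menu contains $b$ but not $a$, so she still receives $b$. By non-bossiness the matching is unchanged.

Let $\tilde P$ be $P$ with $a$ and $b$ interchanged. Obtain $R$ from $R^0$ by letting student $n-1$ report $\tilde P$. Her menu contains $a$ and no school in $A$, so she receives $a$ or $b$. If she received $a$, the matching would be unchanged, and she and student $n$ would wish to trade. So she receives $b$.

Student $n$ then receives $a$ at $R$. Otherwise she would hold a school in $A$, and she and the holder of $a$ would wish to trade. Let $\ell$ secure this first choice of student $n$.

We have $\ell_{n-1}\ge n-1$, since otherwise $R^0_{-n}$ would be a completion.

Fix $k\le n-2$, and let $P^k$ be $P$ with $a$ moved to position $k$. Consider the profile $(P^k,R^0_{-k})$.

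- By strategy-proofness, student $k$ receives $a$ or $o_k$. If she received $o_k$, the matching would equal $f(R^0)$, and she and student $n-1$ would wish to trade. So she receives $a$.
- Student $n$ receives $b$. Otherwise she would hold a school in $A$, and she and the holder of $b$, who reports $P$, would wish to trade.
- Consequently, student $n-1$ receives a school in $A$.

Now let student $n-1$ switch to $\tilde P$. Her school is unchanged by strategy-proofness, and the matching is unchanged by non-bossiness. So student $n$ receives $b$ at $(P^k,R_{-k})$. Since $P^k$ and $P$ share their first $k-1$ entries, $\ell_k\ge k$.

Summing over $k=1,\ldots,n-1$ gives $IS_1(f)\ge n(n-1)/2$. This bound applies to SD, and Appendix B.2 gives the matching upper bound. □

### B.4 Proof of Theorem 3

**Lemma 3.** *Let $S\subseteq\{1,\ldots,\nu\}$ be nonempty, $w=g_\nu(S)$ and $h=\lfloor\nu/2\rfloor$. There is a set $D\subseteq\{1,\ldots,\nu\}\setminus\{w\}$ with $|D|\le h$ such that $g_\nu(S')=w$ whenever $w\in S'$ and $S'\cap D=S\cap D$.*

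*Proof.* If $w$ is isolated, take $D=\{w-h,\ldots,w-1\}$. Then $w$ is isolated in $S'$ too.

Otherwise $S$ has no isolated member, $w=\min S$, and so $w\le h$. In both cases below, $D$ contains $1,\ldots,w-1$, which gives $w=\min S'$. It then suffices to show that $S'$ has no isolated member.

*Case 1: $\max S\le w+h$.* Take

$$D=\{1,\ldots,w-1\}\cup\{w+h+1,\ldots,\nu\}.$$

Then $|D|=\nu-h-1\le h$. The member $w$ is not isolated, since $w\le h$. Every other member of $S'$ lies at most $h$ places after $w$, so it is not isolated either.

*Case 2: $\max S>w+h$.* Let

$$u=\max\{x\in S\mid x\le h+1\},\qquad v=\min\{x\in S\mid x\ge h+1\}.$$

Either $u=v$, or $u$ is the last member of $S$ before $v$. Since $v$ is not isolated, $v-u\le h$. Take

$$D=\big(\{1,\ldots,w-1\}\cup\{u,v\}\big)\setminus\{w\}.$$

If $w\le h-1$, then $|D|\le w+1\le h$. If $w=h$, then $u=w$ or $u=v=h+1$, and again $|D|\le h$.

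The set $S'$ contains $w$, $u$ and $v$. Consider any position $x>h$ and the block $\{x-h,\ldots,x-1\}$. If $x=h+1$, the block contains $w$. Otherwise $h+2\le x\le2h+1$, and the block contains $h+1$. It has $h$ elements, while fewer than $h$ positions lie strictly between $u$ and $v$. As $u\le h+1\le v$, it contains $u$ or $v$. Hence no member of $S'$ is isolated. □

**Part (i).** A school that rejects a student in step $t$ is occupied by the end of that step. This has three consequences.

- A student who is still unassigned after $t$ steps has $t$ occupied schools at the top of her list. So everyone is assigned within $n$ steps.
- If students are ordered by the step of their admission, each receives her best school not held by an earlier student. So the matching is efficient.
- A school that rejects a student goes to someone who ranks it at least as high. So GIA favors higher ranks.

Suppose $i$ receives her $r$-th choice $o$. For each $t<r$, disclose the $t$-th entry of every other student who takes part in step $t$. For $t\le r$, the first $t-1$ choices of $i$ are occupied before step $t$, so at most $n-t$ other students take part in that step. We have thus disclosed at most $\sum_{t<r}(n-t)$ entries.

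By induction, steps $1,\ldots,r-1$ are the same under every completion. Step $r$ therefore starts with $o$ vacant and with the same line of $\nu\le n-r+1$ students. Apply Lemma 3 to the applicants to $o$, and disclose the $r$-th entries of the students in $D$. Their first $r-1$ entries are already disclosed. This secures $o$ for $i$ with at most $\lfloor(n-r+1)/2\rfloor$ further entries.

**Part (ii).** The lower bound is the first claim of Lemma 2. Part (i) with $r=1$ shows that GIA attains it. □

### B.5 Proof of Proposition 1

The lower bound is Lemma 2. For the upper bound, consider $SD^{(e)}$. Each student takes her best vacant school at the moment she is assigned, so the mechanism is efficient.

Let $V$ be the set of schools vacant at $i$'s turn in Stage 1. It does not depend on her report, and every report gives her a school in $V$. If $V$ contains one of her true top $e$ schools, truthful reporting gives her the best school in $V$. So the mechanism is $e$-strategy-proof.

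Student $i$ receives her first choice exactly when it lies in $V$. For each $j<i$, disclose $j$'s list down to her Stage 1 choice, or her first $e$ entries if she passed. This determines $V$. At most $j-1$ schools are occupied at $j$'s turn, so she discloses at most $\min\{j,e\}$ entries. This gives the upper bound.

Finally, $n-1\le2\lfloor n/2\rfloor$ and $\min\{2t-1,e\}+\min\{2t,e\}\le4\min\{t,e\}$, which give the factor of four. □

### B.6 Proof of Proposition 2

The bound for GIA follows by summing the bounds in Theorem 3(i). For the lower bound we may assume $8s<n$, since otherwise it is trivial.

**Step 1: random profiles.** Fix *common* schools $c_1,\ldots,c_{s-1}$, and let $B$ be the set of remaining schools, so that $|B|\ge n$. For $1\le r\le s$ and $b\in B$, fix a list $Q(r,b)$ beginning with $c_1,\ldots,c_{r-1},b$. Put

$$\varepsilon=\sqrt{2/(sn)},\qquad\pi=1-(s-1)\varepsilon.$$

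Since $s\varepsilon<1$, we have $\pi\ge\varepsilon$.

Give the students independent types $\tau_j$, equal to each $r<s$ with probability $\varepsilon$ and to $s$ with probability $\pi$. Independently, draw distinct schools $p_1,\ldots,p_n$ uniformly from $B$. Student $j$ reports $Q(\tau_j,p_j)$.

At each such profile, every student $j$ receives $p_j$ or a better school. To see this, let $W$ be the set of students who do worse. If $j\in W$, then $p_j$ is vacant or held by some $k\ne j$. Such a $k$ ranks $p_j$ below $p_k$, so $k\in W$. Moving every $j\in W$ to $p_j$ is therefore feasible, and efficiency forces $W=\emptyset$.

Call $j$ *lucky* if she receives a school better than $p_j$. That school is common, so at most $s-1$ students are lucky. Put $\lambda_{ir}=\Pr(i\text{ is lucky}\mid\tau_i=r)$. Each type has probability at least $\varepsilon$, so

$$\sum_{i,r}\lambda_{ir}\le(s-1)/\varepsilon.\tag{1}$$

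At each profile, fix a smallest securing disclosure $\ell^i$ for every student $i$ who is not lucky, and put $\ell^i=0$ for lucky students. The size of $\ell^i$ is at most $IS_{\tau_i}(f)$.

**Step 2: conflicting disclosures.** For $i\ne j$ and $1\le r,r'\le s$, define

$$\alpha_{ij}(r,r')=\Pr\big(i\text{ is lucky or }\ell^i_j\ge r'\ \big|\ \tau_i=r,\ \tau_j=s\big).$$

We claim that

$$\alpha_{ij}(r,r')+\alpha_{ji}(r',r)\ge1.\tag{2}$$

Draw the types of the other $n-2$ students as before. Draw distinct schools $o$, $p$ and $(p_k)_{k\ne i,j}$ uniformly from $B$. Consider three profiles in which each $k\ne i,j$ reports $Q(\tau_k,p_k)$:

| Profile | List of $i$ | List of $j$ |
|---|---|---|
| $X$ | $Q(r,o)$ | $Q(s,p)$ |
| $Y$ | $Q(s,p)$ | $Q(r',o)$ |
| $Z$ | $Q(r,o)$ | $Q(r',o)$ |

The profiles $X$ and $Y$ have the conditional distributions that appear in the two terms of (2).

Suppose that at $X$, student $i$ is not lucky and $\ell^i_j<r'$. The lists $Q(s,p)$ and $Q(r',o)$ share their first $r'-1$ entries. So $Z_{-i}$ is a completion, and $i$ receives $o$ at $Z$. Likewise, if at $Y$ student $j$ is not lucky and $\ell^j_i<r$, then $j$ receives $o$ at $Z$. School $o$ has one seat, so these two events are disjoint. This proves (2).

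**Step 3: averaging.** Summing (2) over all $i\ne j$ and all $r,r'$ gives

$$\sum_{i\ne j}\sum_{r,r'}\alpha_{ij}(r,r')\ge\frac{n(n-1)s^2}{2}.\tag{3}$$

On the other hand, $\Pr(\tau_j=s\mid\tau_i=r)=\pi$, so

$$\pi\,\alpha_{ij}(r,r')\le\lambda_{ir}+\Pr(\ell^i_j\ge r'\mid\tau_i=r).$$

Summed over $j$ and $r'$, the last term is at most the conditional expected size of $\ell^i$, hence at most $IS_r(f)$. Summing also over $i$ and $r$, and using (1) and (3), we get

$$\pi\,\frac{n(n-1)s^2}{2}\le\frac{(n-1)s(s-1)}{\varepsilon}+n\sum_{r=1}^sIS_r(f).$$

Therefore

$$\sum_{r=1}^sIS_r(f)\ge\frac{s^2(n-1)}{2}\Big(1-s\varepsilon-\frac{2}{n\varepsilon}\Big)=\frac{s^2(n-1)}{2}\Big(1-\sqrt{8s/n}\Big).\qquad\square$$
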